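# Subsampling for Covariance Parameters in Longitudinal Models with Irregular Visits and Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subsample of $r$ subjects can be used to approximate the full-data maximum likelihood estimator (MLE) of a longitudinal model. Wang, Wang and Ravishanker obtained a joint normal limit for the regression and covariance parameters under a balanced, compound symmetric model of fixed dimension. This paper extends that limit to analytic covariance models with finitely many parameters, including serial correlation at subject-specific times. The number of visits and the number $d$ of covariates may grow, and each covariance parameter is approximated at its own rate. We assume a well-separated maximum, and moment, nondegeneracy and Lindeberg conditions on the weighted scores. The model need not be correct. Let $\tau$ bound the weighted leverage and scaled residual size of a subject. We first prove that the weighted subsample MLE is asymptotically normal in any fixed number of directions if $\tau d=o(r)$. We then construct an estimator that has the same limit whenever $\tau\log(rd)=o(r)$. Both conditions are sharp in the worst case. At the first boundary the weighted MLE of a covariance parameter can have a non-negligible bias, and at the second no estimator can be guaranteed to approximate the full parameter vector.

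**Keywords:** Covariance parameters; Irregular measurement times; Large data; Optimal subsampling

## 1 Introduction

Longitudinal studies now follow very large numbers of subjects, often at irregular times and with many covariates. Fitting a covariance model to such data takes repeated passes through all subjects, so it is attractive to fit it to a subsample.

For independent responses, subsampling probabilities have been based on leverage scores (Ma et al, 2015) and on the A-optimality criterion (Wang et al, 2018). Wang et al (2023) brought the latter approach to longitudinal likelihoods. Their Theorem 1 gives the conditional normal limit of the weighted subsample MLE under compound symmetry, with fixed numbers of visits and covariates. They left subject-specific measurement times as an open problem. Later work treats marginal models (Han and Fu, 2023), estimating equations of growing dimension (arXiv:2508.20803) and quantile regression (Li et al, 2026). Shan et al (2026) use a decorrelated score for a few coefficients when the dimension may exceed the subsample size. To our knowledge, the limit theorems in these later papers concern regression coefficients only.

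Fitting many coefficients biases variance estimates, which is the motivation for restricted likelihood (Patterson and Thompson, 1971) and leave-out methods (Kline et al, 2020). Those corrections use a correctly specified mean. In subsampling, the target is a projection fitted to a fixed data set, so even the coefficient estimates are biased (Niu et al, 2026). For projection parameters with $r$ independent scalar responses, the correction of Chang et al (2023) reaches $d=o(r^{2/3})$ up to logarithms. In this paper, we study the regression and covariance parameters jointly, conditionally on the data.

The working model is
$$y_i=X_i\beta+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,V_i(\xi))\ \text{independently},\qquad i=1,\dots,m,\tag{1}$$
where $X_i$ is a nonrandom $n_i\times d$ matrix, $\xi\in\Xi\subset\mathbb R^q$, and $q$ is fixed. We write $n=\max_i n_i$ and assume that the stacked design has full column rank. A leading example is the model of Diggle (1988) with exponential serial correlation,
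$$V_i(\xi)=e^{\xi_1}J+e^{\xi_2}I+e^{\xi_3}\big[\exp(-e^{\xi_4}|t_{ia}-t_{ia'}|)\big]_{a,a'},\tag{2}$$
where $J$ is the matrix of ones and the $t_{ia}$ are visit times. Without its last term, (2) is compound symmetric. With well-spaced visits, a subject carries information of order one about $\xi_1$ and of order $n$ about the other parameters. Errors must therefore be controlled on several scales at once.

Section 2 sets up the scores. Section 3 gives the two estimators, their limits, and the sharpness of the growth conditions. Section 4 verifies the assumptions for model (2), and section 5 concludes. All proofs are in the appendices.

## 2 Likelihood scores in longitudinal models

Let $p_i(\theta)$ be the log-likelihood of subject $i$ at $\theta=(\beta',\xi')'$, and let $M_m=m^{-1}\sum_ip_i$. The full-data MLE $\hat\theta$ maximizes $M_m$ over $\mathbb R^d\times\Xi$, and $L(\xi)=\max_\beta M_m(\beta,\xi)$ is the profile log-likelihood. We write $\dot p_i$ for the gradient of $p_i$ and $\ddot M_m$ for the Hessian of $M_m$, both at $\hat\theta$.

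With $\partial_j=\partial/\partial\xi_j$, the score for $\xi_j$ is $U_{ij}(\beta,\beta,\xi)$, where
$$U_{ij}(\beta_1,\beta_2,\xi)=\tfrac12\big\{(y_i-X_i\beta_1)'V_i^{-1}(\partial_jV_i)V_i^{-1}(y_i-X_i\beta_2)-\operatorname{tr}(V_i^{-1}\partial_jV_i)\big\}.$$

Let $\nu_j\ge1$ denote the order of the information about $\xi_j$ in one subject. Assumptions 1 and 2 below make this precise. Put $\hat V_i=V_i(\hat\xi)$ and $\Omega=m^{-1}\sum_iX_i'\hat V_i^{-1}X_i$, and define
$$Z_i=\hat V_i^{-1/2}X_i\Omega^{-1/2},\qquad u_i=\hat V_i^{-1/2}(y_i-X_i\hat\beta),$$
$$R_i(\xi)=\hat V_i^{-1/2}V_i(\xi)\hat V_i^{-1/2},\qquad W_i=R_i^{-1},\qquad A_{ij}=\partial_jW_i.$$
We use the following functions of $\xi$:
$$H_i=Z_i'W_iZ_i,\qquad g_i=Z_i'W_iu_i,\qquad s_{ij}=\frac{\operatorname{tr}A_{ij}-u_i'A_{ij}u_i}{2\sqrt{\nu_j}},\qquad \psi_i=(g_i',s_{i1},\dots,s_{iq})'.$$
A hat means evaluation at $\hat\xi$. Thus $\hat\psi_i=D^{-1}\dot p_i$, where $D=\operatorname{diag}(\Omega^{1/2},\sqrt{\nu_1},\dots,\sqrt{\nu_q})$. The local parameter $h=h(\xi)$ has entries $\sqrt{\nu_j}(\xi_j-\hat\xi_j)$.

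A bar denotes an average over the $m$ subjects, and a star denotes the conjugate transpose. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Subsampling algorithms and their limits

Subjects are drawn independently with probabilities $\eta_i>0$ and receive weights $w_i=1/(m\eta_i)$. For a batch $\mathcal B$ of draws, let $\langle f\rangle_{\mathcal B}=|\mathcal B|^{-1}\sum_{i\in\mathcal B}w_if_i$. Expectation over the draws is denoted by $\mathbb E$, so that $\mathbb Ef=\sum_i\eta_if_i$ for a single draw. We study two estimators.

1. **Weighted MLE** (Wang et al, 2023). Draw a batch $\mathcal B$ of size $r$, and let $\tilde\theta$ maximize $\langle p(\theta)\rangle_{\mathcal B}$ over $\mathbb R^d\times\Xi$.

2. **Paired scoring estimator.** Let $r=2bK$ and $K_0=\lceil2\log_2(rd)\rceil$. Draw a pilot batch $\mathcal B_0$ of size $bK_0$, and batches $\mathcal B_k^{(l)}$ of size $b$ for $l=1,2$ and $1\le k\le K_0+K$. For each $\xi$, put $\Omega_0=\langle X'V^{-1}X\rangle_{\mathcal B_0}$ and run two sequences,
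$$\beta_0^{(l)}=\Omega_0^{-1}\langle X'V^{-1}y\rangle_{\mathcal B_0},\qquad \beta_k^{(l)}=\beta_{k-1}^{(l)}+\Omega_0^{-1}\big\langle X'V^{-1}(y-X\beta_{k-1}^{(l)})\big\rangle_{\mathcal B_k^{(l)}}.$$
With sums over $K_0<k\le K_0+K$, define
$$\breve\beta(\xi)=\frac1{2K}\sum_{k,l}\beta_{k-1}^{(l)},\qquad \breve U_j(\xi)=\frac1K\sum_k\big\langle U_j(\beta^{(1)}_{k-1},\beta^{(2)}_{k-1},\xi)\big\rangle_{\mathcal B_k^{(1)}\cup\mathcal B_k^{(2)}}.$$
Let $\breve\xi$ be the solution of $\breve U(\xi)=0$ that satisfies
$$\int_0^1(\xi-\breve\xi)'\,\breve U\{\breve\xi+t(\xi-\breve\xi)\}\,dt\le0\quad\text{for all }\xi\in\Xi,\tag{3}$$
and set $\breve\theta=(\breve\beta(\breve\xi)',\breve\xi')'$.

The second method combines known devices. Iterate averaging is from Polyak and Juditsky (1992), and its second-moment analysis for misspecified least squares was developed by Jain et al (2018), among others. Multiplying residuals from two independent fits is the double cross-fitting of Newey and Robins (2018). Condition (3) selects among multiple roots in the manner of Li (1993) and Hanfelt and Liang (1995).

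We condition on the full data and treat them as nonrandom. The data, $m$, $n_i$, $d$, $\nu_j$ and $\eta_i$ may all depend on $r\to\infty$. The positive constants $c$ and $C$ do not depend on $r$ or $i$, and may change between appearances.

**Assumption 1** The set $\Xi$ is compact and convex, has diameter at most $C$, and contains the ball of radius $c$ about $\hat\xi$. Each $V_i$ extends holomorphically to $\mathcal U=\{\xi\in\mathbb C^q:\operatorname{dist}(\xi,\Xi)<c\}$, where
$$\operatorname{Re}R_i\succeq cI,\qquad \|R_i\|+\|\partial_jR_i\|\le C,\qquad \|\partial_jR_i\|_F^2\le C\nu_j.$$

**Assumption 2** $L(\hat\xi)-L(\xi)\ge c\|h\|^2$ on $\Xi$.

**Assumption 3** $\sup_{\mathcal U}\|\mathbb Ew^2\psi\psi^*\|\le C$ and $\bar a\le C$, where $a_i=\max_j\sup_{\mathcal U}\|A_{ij}u_i\|^2/\nu_j$.

**Assumption 4** With $\ell_i=1+\|\hat H_i\|+a_i$, the sequence $\tau\ge1$ satisfies $\mathbb E[(w\ell)^2\mathbf 1\{w\ell>\tau\}]=o(\tau)$.

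**Assumption 5** $\mathbb Ew^2\hat\psi\hat\psi'\succeq cI$, and for every $t>0$,
$$\sup_{\|v\|=1}\mathbb E\big[(wv'\hat\psi)^2\mathbf 1\{|wv'\hat\psi|>t\sqrt r\}\big]\to0.$$

Assumption 4 only defines $\tau$, since $\tau=\max_iw_i\ell_i$ is always allowed. The number $\|\hat H_i\|/m$ is the largest eigenvalue of the $i$-th diagonal block of the whitened hat matrix.

Let $\langle\cdot\rangle$ be the weighted average over the $r$ main draws. For the second method, these are the draws with $k>K_0$. Define
$$\Delta=-\ddot M_m^{-1}\langle\dot p\rangle,\qquad \Sigma=\operatorname{Var}(\Delta)=\ddot M_m^{-1}\Big(\frac1{rm^2}\sum_{i=1}^m\frac{\dot p_i\dot p_i'}{\eta_i}\Big)\ddot M_m^{-1}.$$

**Theorem 1** *Suppose that Assumptions 1–5 hold and $\tau d=o(r)$. Put $\epsilon=(\tau d/r)^{1/2}$. For every sequence of nonrandom matrices $T$ with $d+q$ columns,*
$$\|T(\tilde\theta-\hat\theta-\Delta)\|=O_P(\epsilon)\,\{\operatorname{tr}(T\Sigma T')\}^{1/2}.\tag{4}$$
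*If $T$ has full row rank and a fixed number of rows, then*
$$(T\Sigma T')^{-1/2}\,T(\tilde\theta-\hat\theta)\xrightarrow{\mathcal L}\mathcal N(0,I).\tag{5}$$

**Remark 1:** In the setting of Wang et al (2023), take $\xi=(\sigma^2,\rho)'$ in a compact rectangle and $\nu_j=1$. Given $\Omega\succeq cI$, their fourth-moment Assumptions 1 and 2 imply our Assumption 3, and Assumption 4 with $\tau=\sqrt r$. Our other assumptions make explicit what their proof uses: an interior, separated maximum with nonsingular Hessian, a nondegenerate score covariance, and Lindeberg's condition. Taking $T=I$ in (5) then gives their Theorem 1.

Paired scoring replaces the factor $d$ by a logarithm and keeps the same covariance matrix.

**Theorem 2** *Suppose that Assumptions 1–5 hold, $\tau=o(b)$ and $\log(rd)=o(K)$. Then $\breve\theta$ exists and is unique with probability tending to one. It uses $r\{1+o(1)\}$ draws in total, and it satisfies (4) and (5) with $\epsilon=(\tau/b+1/K)^{1/2}$.*

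Suitable $b$ and $K$ exist whenever $\tau\log(rd)=o(r)$. For example, take $K=\lceil\{r\log(rd)/\tau\}^{1/2}\rceil$ and round $r$ down to a multiple of $2K$.

In neither growth condition can $o(r)$ be replaced by $O(r)$, even under compound symmetry.

**Theorem 3** *Let $n\ge2$ and $G\ge2$ be integer sequences with $d=Gn\to\infty$. There is a balanced compound symmetric design, and for each $\beta^\circ\in\mathbb R^d$ a data set with $\hat\beta=\beta^\circ$, with the following properties. Under uniform subsampling, Assumptions 1–5 hold with $\tau\asymp d/n$ for both choices of $r$ below.*

*(a) Let $r=d^2/n$, so that $\tau d\asymp r$, and let $\xi_2=\log\{\sigma^2(1-\rho)\}$. Then*
$$\Sigma_{d+2,d+2}^{-1/2}(\tilde\xi_2-\hat\xi_2)+2\sqrt{1-1/n}\xrightarrow{\mathcal L}\mathcal N(0,1).$$

*(b) Let $r=\lfloor(G/2)\log d\rfloor$, so that $\tau\log(rd)\asymp r$. For any estimator $\beta^\sharp$ based on $r$ draws and the full design, and any numbers $B_r>0$, there are $\beta^\circ$ such that $\Pr(\|\beta^\sharp-\hat\beta\|\le B_r)\to0$.*

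**Remark 2:** By (4), $\operatorname{tr}(T\Sigma T')$ is the asymptotic mean squared error for $T$ of any rank. Wang et al (2023) showed that it is minimized by $\eta_i^{\rm Lopt}\propto\|T\ddot M_m^{-1}\dot p_i\|$. For fixed $\alpha\in(0,1)$, consider
$$\eta_i=(1-\alpha)\eta_i^{\rm Lopt}+\frac{\alpha\ell_i}{2m\bar\ell}+\frac{\alpha}{2m}.\tag{6}$$
Since $\eta_i\ge(1-\alpha)\eta_i^{\rm Lopt}$, these probabilities attain the minimum within a factor $1/(1-\alpha)$. They satisfy Assumption 4 with $\tau=2\bar\ell/\alpha$.

## 4 Examples and analysis

We first check the covariance model and then the conditions on the data. A superscript $\circ$ means that the true value $\theta^\circ$ replaces $\hat\theta$ in the definitions of section 2. The identifiability condition we need is
$$\frac1m\sum_{i=1}^m\|R_i^\circ(\xi)-I\|_F^2\ge c\|h^\circ(\xi)\|^2,\qquad \xi\in\Xi.\tag{7}$$

**Proposition 1** *Consider model (2) on a fixed compact box $\Xi$, with $\nu_1=1$ and $\nu_2=\nu_3=\nu_4=n$. The conditions on $V_i$ and $R_i$ in Assumption 1 hold for arbitrary visit times. If $n_i\ge\max(4,cn)$ and all gaps between consecutive visits lie in $[c,C]$, then (7) also holds.*

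**Proposition 2** *Let the data follow (1). Suppose that Assumption 1 holds at $\xi^\circ$, that (7) holds, and that*
$$\sup_{\|v\|=1}\frac1m\sum_i\|Z_i^\circ v\|^4\le C,\qquad \log\big(2nd\max_i\|Z_i^\circ\|^2\big)=o(\log m).$$
*Then, on data events with probability tending to one, Assumptions 1, 2, 3 and 5 hold for all subsampling probabilities with $\eta_i\ge c/m$, and $\bar\ell\le Cm^{-1}\sum_i\|Z_i^\circ\|^2$.*

**Corollary 1** *Let the data follow (1) and (2) under all the conditions of Proposition 1, with $\xi^\circ$ a fixed interior point. Let $X_i$ consist of an intercept and independent standard normal entries, independent of the errors, and let $\log(nd)=o(\log m)$. For the probabilities (6), Assumptions 1–5 hold with $\tau=C(1+d/n)$ on data events with probability tending to one.*

In this example, Theorem 1 applies if $d+d^2/n=o(r)$, and Theorem 2 applies if $(1+d/n)\log(rd)=o(r)$. Paired scoring therefore allows $d$ to come within a factor slightly larger than $\log(rd)$ of the number of sampled measurements. Throughout that range, the errors for $\xi_2,\xi_3,\xi_4$ are asymptotically centered normal on the scale $(rn)^{-1/2}$.

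## 5 Discussion

We extended the joint normal limit for longitudinal subsampling to unbalanced designs, subject-specific times and growing dimensions. We also found the worst-case range of validity of the weighted MLE, and gave an estimator whose range is limited only by identifiability from the subsample.

Some questions remain. The number $q$ of covariance parameters is fixed here. The probabilities (6) involve the full-data MLE. Theorems 1 and 2 cover pilot approximations that satisfy the assumptions, but we have not shown that such approximations remain nearly optimal as $d$ grows. We have not studied the estimation of $\Sigma$ or finite-sample performance.

## Appendix A Expressions and bounds for the scores

Let $\mathcal U'$ be the complex neighborhood of $\Xi$ with half the radius of $\mathcal U$.

**Lemma 1** *Let $f$ be a random holomorphic function on $\mathcal U$ with values in a finite-dimensional normed space, and fix $p\ge1$. If $f_1$ is $f$ or one of its partial derivatives of order at most two, then $\mathbb E\sup_{\mathcal U'}\|f_1\|^p\le C\sup_{\mathcal U}\mathbb E\|f\|^p$. The same holds with $(\Xi,\mathcal U')$ in place of $(\mathcal U',\mathcal U)$.*

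*Proof* Cover the smaller set by a bounded number of polydiscs of fixed radius whose closed doubles lie in the larger set. Apply Cauchy's integral formula on each double, followed by Jensen's inequality. The constant does not depend on the normed space. □

Define $\delta(\xi)=\bar H^{-1}\bar g$. For real $\xi$, the full-data generalized least squares estimate is $\hat\beta+\Omega^{-1/2}\delta(\xi)$. At $\hat\xi$ we have $\bar H=I$, $\bar\psi=0$ and $\delta=0$.

**Lemma 2** *Let $N_i$ be $H_i$ or $\partial_jH_i$. For large $r$, uniformly on $\mathcal U$:*

*(a) $\mathbb Ew^2\le C\tau$, $\ \|\bar N\|\le C$, and $\|\mathbb Ew^2NN^*\|+\|\mathbb Ew^2N^*N\|\le C\tau$;*

*(b) $\mathbb Ew^2\|\partial_jH\|_F^2\le C\tau^2\nu_j$ and $\|\partial_j\bar H\|_F^2\le C\tau\nu_j$;*

*(c) $\mathbb Ew^2\|\partial_jg\|^2\le C\tau\nu_j$ and $\|\partial_j\bar g\|^2\le C\nu_j$;*

*(d) $\|\bar H^{-1}\|+\|\delta\|\le C$.*

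*Proof* Since $R_i$ is symmetric, $\operatorname{Re}R_i$ is its Hermitian part. Assumption 1 and $A_{ij}=-W_i(\partial_jR_i)W_i$ give
$$\operatorname{Re}W_i\succeq cI,\qquad \|W_i\|+\|A_{ij}\|\le C,\qquad \|A_{ij}\|_F^2\le C\nu_j.$$
If $0\preceq\Psi_i\preceq\ell_iI$, splitting at $w\ell=\tau$ gives $\mathbb Ew^2\ell\Psi\preceq\tau(\bar\Psi+I)$. The same split gives $\bar\ell=\mathbb Ew\ell\le2\tau$. Taking $\Psi_i=1,a_i,\hat H_i,\ell_i$ yields
$$\mathbb Ew^2\ell+\mathbb Ew^2\ell a+\|\mathbb Ew^2\ell\hat H\|\le C\tau,\qquad \mathbb Ew^2\ell^2\le C\tau^2.$$

Both $N_iN_i^*$ and $N_i^*N_i$ are at most $C\ell_i\hat H_i$. Also, $\|\partial_jH_i\|_F^2\le C\ell_i^2\nu_j$ and $\|\partial_jg_i\|^2\le\ell_ia_i\nu_j$. This proves all the bounds involving $\mathbb E$. The bounds on $\|\bar N\|$ and $\|\partial_j\bar g\|$ follow from the Cauchy–Schwarz inequality and $m^{-1}\sum_iZ_i'Z_i=I$.

For any matrix $\Psi$ with $\|\Psi\|_F=1$,
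$$|\operatorname{tr}(\Psi\,\partial_j\bar H)|\le C\sqrt{\nu_j}\,\mathbb Ew\|Z\Psi Z'\|_F\le C\sqrt{\nu_j}\{\mathbb Ew^2\ell\operatorname{tr}(\Psi^*\hat H\Psi)\}^{1/2}\le C\sqrt{\tau\nu_j},$$
which completes (b). Finally, $\operatorname{Re}\bar H\succeq cI$, and $\|\bar g\|\le C$ by Assumption 3. This gives (d). □

Let $B_i(\xi)$ be the $q\times q$ matrix with entries
$$(B_i)_{jk}=\frac1{2\sqrt{\nu_j\nu_k}}\int_0^1\operatorname{tr}\big[A_{ij}(\xi)\,(\partial_kR_i)\{\hat\xi+t(\xi-\hat\xi)\}\big]\,dt.$$
It is holomorphic and bounded by $C$ on $\mathcal U$, and $(B_ih)_j=\operatorname{tr}\{A_{ij}(R_i-I)\}/(2\sqrt{\nu_j})$. If $\beta_l=\hat\beta+\Omega^{-1/2}\delta_l$, direct expansion gives
$$\nu_j^{-1/2}U_{ij}(\beta_1,\beta_2,\xi)=(B_ih)_j+s_{ij}+\phi_{ij}(\delta_1,\delta_2),\tag{A1}$$
where
$$\phi_{ij}(\delta_1,\delta_2)=\frac{(\partial_jg_i)'(\delta_1+\delta_2)-\delta_1'(\partial_jH_i)\delta_2}{2\sqrt{\nu_j}}.$$
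With $f_{ij}=\{\partial_jg_i-(\partial_jH_i)\delta\}/\sqrt{\nu_j}$, we also have
$$\phi_{ij}(\delta+x_1,\delta+x_2)=\phi_{ij}(\delta,\delta)+\tfrac12f_{ij}'(x_1+x_2)-\frac{x_1'(\partial_jH_i)x_2}{2\sqrt{\nu_j}}.\tag{A2}$$
By Lemma 2,
$$\|\bar f_j\|+|\bar\phi_j(\delta,\delta)|\le C,\qquad \mathbb Ew^2\{\|f_j\|^2+|\phi_j(\delta,\delta)|^2\}\le C\tau.\tag{A3}$$

The profile score is $S=\nabla_hL=\bar Bh+\bar s+\bar\phi(\delta,\delta)$. Because $\|\xi-\hat\xi\|\le\|h\|$, both $S$ and $\delta$ are bounded holomorphic functions of $h$ on a complex ball of fixed radius. Their first two derivatives are therefore bounded on a smaller ball, and
$$\delta=Fh+O(\|h\|^2),\qquad S=-\mathcal J_0h+O(\|h\|^2).\tag{A4}$$
Here $F$ has columns $\bar f_j(\hat\xi)$, and $cI\preceq\mathcal J_0\preceq CI$, the lower bound coming from Assumption 2. The profile Hessian is a Schur complement, so
$$\mathcal J:=-D^{-1}\ddot M_mD^{-1}=\begin{pmatrix}I&0\\-F'&I\end{pmatrix}\begin{pmatrix}I&0\\0&\mathcal J_0\end{pmatrix}\begin{pmatrix}I&-F\\0&I\end{pmatrix}.\tag{A5}$$
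In particular, $\|\mathcal J\|+\|\mathcal J^{-1}\|\le C$.

The next lemma is used for both estimators.

**Lemma 3** *Let $\epsilon\to0$ with $\epsilon^2\ge\tau/r$. Let $x(\xi)\in\mathbb R^d$ and $Q(\xi)\in\mathbb R^q$ be smooth random functions such that, for every sequence of nonrandom matrices $T$ with $d$ columns,*
$$\sup_\Xi\|\partial_jQ\|=O_P(\epsilon),\qquad \sup_\Xi\|T\partial_jx\|=O_P(\epsilon\|T\|_F),\tag{A6}$$
$$\|T\{x(\hat\xi)-\langle\hat g\rangle\}\|=O_P\Big(\frac{\epsilon\|T\|_F}{\sqrt r}\Big),\qquad Q(\hat\xi)=\langle\hat s\rangle+F'\langle\hat g\rangle+O_P\Big(\frac\epsilon{\sqrt r}\Big).\tag{A7}$$
*Put $S^\sharp=S+(\langle B\rangle-\bar B)h+Q$. With probability tending to one, $S^\sharp$ has a zero $\xi^\sharp$ such that, with $h^\sharp=h(\xi^\sharp)$,*
$$\int_0^1(h-h^\sharp)'S^\sharp\{\xi^\sharp+t(\xi-\xi^\sharp)\}\,dt<0\qquad\text{for all }\xi\in\Xi\setminus\{\xi^\sharp\}.\tag{A8}$$
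*The estimator formed from $\beta^\sharp=\hat\beta+\Omega^{-1/2}(\delta+x)(\xi^\sharp)$ and $\xi^\sharp$ satisfies (4) and (5).*

*Proof* By Lemmas 1 and 2(a), $\langle B\rangle-\bar B$ and its first derivatives are $O_P(\epsilon)$ uniformly on $\Xi$. Hence, uniformly over $\xi,\xi_1\in\Xi$ with $\|h(\xi_1)\|\le1$,
$$\|(S^\sharp-S)(\xi)-(S^\sharp-S)(\xi_1)\|\le O_P(\epsilon)\,\|h(\xi)-h(\xi_1)\|.\tag{A9}$$
Also, $S^\sharp(\hat\xi)=Q(\hat\xi)=O_P(r^{-1/2})$ by Assumption 3.

Fix $\kappa\in(0,1)$ so small that the ball $\|h\|\le\kappa$ corresponds to points of $\Xi$, and $\|\mathcal J_0^{-1}\|\,\|\nabla_hS+\mathcal J_0\|\le1/4$ on it. With probability tending to one, the map $h\mapsto h+\mathcal J_0^{-1}S^\sharp$ sends this ball into itself and is a contraction with constant $1/2$. Its fixed point satisfies $h^\sharp=O_P(r^{-1/2})$. By (A4), (A7) and (A9),
$$\mathcal J_0h^\sharp=\langle\hat s\rangle+F'\langle\hat g\rangle+O_P(\epsilon r^{-1/2}).\tag{A10}$$

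Since $S^\sharp(\xi^\sharp)=0$, (A9) shows that the integral in (A8) equals
$$L(\xi)-L(\xi^\sharp)-(h-h^\sharp)'S(\xi^\sharp)+O_P(\epsilon)\|h-h^\sharp\|^2.$$
On the ball, strong concavity bounds the sum of the first three terms by $-c\|h-h^\sharp\|^2$. Outside it, Assumption 2 bounds that sum by $-c\|h\|^2+O_P(r^{-1/2})(1+\|h\|)$. This proves (A8).

By (A4), (A6) and (A7),
$$\big\|T\{(\delta+x)(\xi^\sharp)-Fh^\sharp-\langle\hat g\rangle\}\big\|=O_P(\epsilon r^{-1/2}\|T\|_F).$$
Combine this with (A5), (A10) and $D\Delta=\mathcal J^{-1}\langle\hat\psi\rangle$. For every $T$ with $d+q$ columns, we obtain
$$\|TD(\theta^\sharp-\hat\theta-\Delta)\|=O_P(\epsilon r^{-1/2}\|T\|_F).$$
Assumption 5 gives $rD\Sigma D=\mathcal J^{-1}(\mathbb Ew^2\hat\psi\hat\psi')\mathcal J^{-1}\succeq cI$. Replacing $T$ by $TD^{-1}$ proves (4).

For (5), apply (4) to $T_0=(T\Sigma T')^{-1/2}T$. The remainder is $o_P(1)$. The leading term is $T_0\Delta=\sqrt r\,T_1\langle\hat\psi\rangle$, where $T_1(\mathbb Ew^2\hat\psi\hat\psi')T_1'=I$ and hence $\|T_1\|\le C$. Assumption 5, the Lindeberg–Feller theorem and the Cramér–Wold device complete the proof. □

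## Appendix B Proof of Theorem 1

Let $\epsilon^2=\tau d/r$ and $v_i=g_i-H_i\delta$, so that $\bar v=0$. By Lemma 2, Assumption 3 and (A3), each of
$$\|\langle H\rangle-\bar H\|_F,\quad \|\langle\partial_jH\rangle-\partial_j\bar H\|_F,\quad \|\langle v\rangle\|,\quad \|\langle f_j\rangle-\bar f_j\|,\quad |\langle s_j+\phi_j(\delta,\delta)\rangle-\bar s_j-\bar\phi_j(\delta,\delta)|$$
has second moment at most $C\epsilon^2$ on $\mathcal U$. By Lemma 1, they are all $O_P(\epsilon)$ uniformly on $\mathcal U'$. Thus $\|\langle H\rangle^{-1}\|\le C$ on $\mathcal U'$ with probability tending to one.

The standardized subsample least squares estimate at $\xi$ is $\delta+x$, where $x=\langle H\rangle^{-1}\langle v\rangle$. By (A1) and (A2), the $h$-gradient of the subsample profile log-likelihood has the form $S^\sharp$ of Lemma 3, with
$$Q_j=\langle s_j+\phi_j(\delta,\delta)\rangle-\bar s_j-\bar\phi_j(\delta,\delta)+\langle f_j\rangle'x-\frac{x'\langle\partial_jH\rangle x}{2\sqrt{\nu_j}}.$$
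Both $x$ and $Q$ are holomorphic and uniformly $O_P(\epsilon)$ on $\mathcal U'$. Cauchy's formula gives (A6).

At $\hat\xi$, we have $\|x\|=O_P(\sqrt{d/r})$ and $x-\langle\hat g\rangle=-(\langle\hat H\rangle-I)x$. Lemma 2(a) gives $\mathbb E\|T(\langle\hat H\rangle-I)\|_F^2\le C\tau\|T\|_F^2/r$. This proves the first part of (A7), and it also shows that $\|Tx\|=O_P(\|T\|_F/\sqrt r)$. Using (A3) and Lemma 2(b), still at $\hat\xi$,
$$\begin{aligned}
|(\langle f_j\rangle-\bar f_j)'x|&=O_P(\sqrt{\tau d}/r),\\
\nu_j^{-1/2}|x'(\partial_j\bar H)x|&\le\nu_j^{-1/2}\|x\|\,\|(\partial_j\bar H)x\|=O_P(\sqrt{\tau d}/r),\\
\nu_j^{-1/2}|x'(\langle\partial_jH\rangle-\partial_j\bar H)x|&=O_P(\tau r^{-1/2}\cdot d/r).
\end{aligned}$$
All three are $O_P(\epsilon/\sqrt r)$, which gives the second part of (A7).

The integral in (A8) is now a difference of subsample profile log-likelihoods. Hence $\xi^\sharp$ is the unique maximizer $\tilde\xi$, and Lemma 3 proves the theorem. □

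## Appendix C Proof of Theorem 2

Let $\epsilon^2=\tau/b+1/K$. The number of draws is $r+3bK_0=r\{1+o(1)\}$.

**The pilot.** We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). If $Y_k$ are independent centered complex $d\times d$ matrices with $\|Y_k\|\le\lambda$, and both $\|\sum\mathbb EY_kY_k^*\|$ and $\|\sum\mathbb EY_k^*Y_k\|$ are at most $\gamma$, then
$$\mathbb E\Big\|\sum_kY_k\Big\|\le\sqrt{2\gamma\log(2d)}+\tfrac13\lambda\log(2d).$$
Apply this to the centered pilot average of $wH\mathbf 1\{w\ell\le\tau\}$, for which $\lambda,\gamma\le C\tau/(bK_0)$. The remaining part has expected norm at most $C\mathbb E[w\ell\mathbf 1\{w\ell>\tau\}]=o(1)$. Thus $\sup_{\mathcal U}\mathbb E\|\langle H\rangle_{\mathcal B_0}-\bar H\|\to0$. Also, $\mathbb E\|\langle g\rangle_{\mathcal B_0}\|^2\le Cd$.

Put $P=\langle H\rangle_{\mathcal B_0}^{-1}$ and $\Phi=I-P\bar H$. By Lemmas 1 and 2, with probability tending to one,
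$$\|P\|+\|P^{-1}\|\le C,\qquad \|\Phi\|\le\tfrac12,\qquad \|P\langle g\rangle_{\mathcal B_0}-\delta\|^2\le Crd\qquad\text{on }\mathcal U'.$$
We condition on such a pilot. The two sequences are then independent, identically distributed and holomorphic on $\mathcal U'$.

**Second moments of the iterates.** Put $x_k=\Omega^{1/2}(\beta_k-\hat\beta)-\delta$, omitting the superscript $l$. With $v_i=g_i-H_i\delta$,
$$x_k=\Phi x_{k-1}+P\zeta_k,\qquad \zeta_k=\langle v\rangle_{\mathcal B_k}-(\langle H\rangle_{\mathcal B_k}-\bar H)x_{k-1}.\tag{C1}$$
The $\zeta_k$ are martingale differences. Hence $\Psi_k=\mathbb Ex_kx_k^*$ satisfies
$$\Psi_k=\Phi\Psi_{k-1}\Phi^*+P(\mathbb E\zeta_k\zeta_k^*)P^*,\qquad \mathbb E\zeta_k\zeta_k^*\preceq\frac2b\big(\mathbb Ew^2vv^*+\mathbb Ew^2H\Psi_{k-1}H^*\big).$$

Fix $\xi\in\mathcal U'$. Set $t=0$ if $\xi=\hat\xi$, and $t=\tau$ otherwise. For $\Psi\succeq0$, define
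$$\mu(\Psi)=\inf\{\kappa\ge0:\Psi\preceq\kappa(I+\Theta)\text{ for some }\Theta\succeq0\text{ with }\operatorname{tr}\Theta\le t\}.$$
This functional is monotone, homogeneous and subadditive, and $\mu(\Psi)\le\|\Psi\|\le(1+t)\mu(\Psi)$. Suppose a positive linear map sends $I$ to a matrix at most $\lambda I$ and multiplies traces of positive matrices by at most $\lambda$. Applying it to $\Psi\preceq\kappa(I+\Theta)$ shows that it multiplies $\mu$ by at most $\lambda$. For $\Psi\mapsto N\Psi N^*$ we may take $\lambda=\|N\|^2$. For $\Psi\mapsto\mathbb Ew^2H\Psi H^*$, Lemma 2(a) gives $\lambda=C\tau$.

Next, $\mathbb Ew^2vv^*\preceq CI+2\mathbb Ew^2H\delta\delta^*H^*$. The last matrix has trace at most $C\tau$ and vanishes at $\hat\xi$, so $\mu(\mathbb Ew^2vv^*)\le C$. For large $r$, therefore,
$$\mu(\Psi_k)\le(1/4+C\tau/b)\,\mu(\Psi_{k-1})+C/b\le\mu(\Psi_{k-1})/2+C/b.$$
Since $2^{-K_0}rd\le1/b$, we conclude that
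$$\mu(\Psi_k)+\mu(\mathbb E\zeta_{k+1}\zeta_{k+1}^*)\le C/b\qquad\text{for }k\ge K_0.\tag{C2}$$

**The averaged coefficients.** From now on, sums over $k$ run over $K_0<k\le K_0+K$. Let $x=(2K)^{-1}\sum_{k,l}x_{k-1}^{(l)}$. By convexity and (C2), $\|\mathbb Exx^*\|\le C\tau/b\le C\epsilon^2$ on $\mathcal U'$. Lemma 1 gives the second part of (A6).

At $\hat\xi$, summing (C1) gives
$$x-\langle\hat g\rangle=-\frac1{2K}\sum_{k,l}\big(\langle\hat H\rangle_{\mathcal B_k^{(l)}}-I\big)x_{k-1}^{(l)}-\frac1{2K}\sum_lP^{-1}\big(x^{(l)}_{K_0+K}-x^{(l)}_{K_0}\big).$$
The terms of the first sum are orthogonal, and each has second-moment matrix at most $C\tau b^{-2}I$. The whole right side thus has second-moment matrix at most
$$C\Big(\frac{\tau}{Kb^2}+\frac1{K^2b}\Big)I\preceq\frac{C\epsilon^2}rI.$$
This proves the first part of (A7).

**The covariance score.** By (A1) and (A2), the vector with entries $\breve U_j/\sqrt{\nu_j}$ has the form $S^\sharp$, with
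$$Q_j=\langle s_j\rangle-\bar s_j+\bar f_j'x-Y_j+\Lambda_j.\tag{C3}$$
Here, writing $\delta_k^{(l)}=\delta+x_k^{(l)}$,
$$Y_j=\frac1{2K\sqrt{\nu_j}}\sum_kx_{k-1}^{(1)\prime}(\partial_j\bar H)x_{k-1}^{(2)},\qquad \Lambda_j=\frac1K\sum_k\big(\langle\phi_j\rangle_{\mathcal B_k^{(1)}\cup\mathcal B_k^{(2)}}-\bar\phi_j\big)\big(\delta_{k-1}^{(1)},\delta_{k-1}^{(2)}\big).$$

Suppose $z_1,z_2$ are independent, $\Theta\succeq0$, and $\mathbb Ez_lz_l^*\preceq\kappa I+\Theta$. For a fixed matrix $N$,
$$\begin{aligned}
\mathbb E|z_1'Nz_2|^2&\le\operatorname{tr}\{N(\kappa I+\Theta)N^*(\kappa I+\Theta')\}\\
&\le\kappa^2\|N\|_F^2+(\kappa+\operatorname{tr}\Theta)\operatorname{tr}(\Theta N^*N)+\kappa\operatorname{tr}(\Theta'NN^*).
\end{aligned}\tag{C4}$$
For $z_l=x_{k-1}^{(l)}$, (C2) allows $\kappa=C/b$ and $\operatorname{tr}\Theta\le C\tau/b$. Taking $N=\partial_j\bar H$ and using Lemma 2 gives $\mathbb E|Y_j|^2\le C\tau^2/b^2$ on $\mathcal U'$.

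For $z_l=\delta_{k-1}^{(l)}$, we may take $\kappa=C/b$ and $\operatorname{tr}\Theta\le C$, with $\Theta=0$ at $\hat\xi$. Average (C4) over a fresh draw with $N=w\,\partial_jH$, and use Lemma 2(c) for the linear part of $\phi_j$. This bounds $\mathbb Ew^2|\phi_j(z_1,z_2)|^2$ by $C\tau$ on $\mathcal U'$, and by $C\tau/b$ at $\hat\xi$. Since $\Lambda_j$ is an average of martingale differences,
$$\mathbb E|\Lambda_j|^2\le C\tau/r\ \text{ on }\mathcal U',\qquad \mathbb E|\Lambda_j(\hat\xi)|^2\le C\epsilon^2/r.$$
Together with (A3) and Assumption 3, these bounds give $\mathbb E|Q_j|^2\le C\epsilon^2$ on $\mathcal U'$. Lemma 1 now gives the first part of (A6).

It remains to sharpen the bound on $Y_j$ at $\hat\xi$. Put $\omega_0=x_{K_0}$ and $\omega_a=P\zeta_{K_0+a}$ for $a\ge1$. Then $x_{K_0+k}=\sum_{a\le k}\Phi^{k-a}\omega_a$. Moreover, $\mathbb E\omega_a\omega_{a'}'=0$ for $a\ne a'$, and $\|\mathbb E\omega_a\omega_a'\|\le C/b$. We can write
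$$2K\sqrt{\nu_j}\,Y_j=\sum_{a,a'=0}^{K-1}\omega_a^{(1)\prime}N_{aa'}\omega_{a'}^{(2)},\qquad N_{aa'}=\sum_{k=\max(a,a')}^{K-1}(\Phi^{k-a})'(\partial_j\bar H)\Phi^{k-a'},$$
where $\|N_{aa'}\|_F\le C2^{-|a-a'|}\sqrt{\tau\nu_j}$. The two sequences are independent, so terms with different pairs $(a,a')$ are orthogonal. Hence
$$\mathbb EY_j(\hat\xi)^2\le C\tau/(Kb^2)\le C\epsilon^2/r.$$
With (C3), this proves the second part of (A7).

Lemma 3 supplies a root $\xi^\sharp$ satisfying (3), (4) and (5). Reversing a segment changes the sign of its line integral. By (A8), every other point of $\Xi$ therefore violates (3) at $\xi=\xi^\sharp$. This proves uniqueness. □

## Appendix D Proof of Theorem 3

Let $\Pi_1=J/n$ and $\Pi_2=I-\Pi_1$. Take the compound symmetric model $V(\xi)=e^{\xi_1}\Pi_1+e^{\xi_2}\Pi_2$, with $\Xi=[-1,1]^2$ and $(\nu_1,\nu_2)=(1,n-1)$. Let $O$ be an orthogonal matrix with first column $\mathbf 1/\sqrt n$.

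There is one subject for each pair
$$(j_1,\dots,j_n)\in\{1,\dots,G\}^n,\qquad z\in\big\{\pm\sqrt{1/2},\pm\sqrt{3/2}\big\}^n.$$
Index the $d=Gn$ covariates by cells $(a,j)$. Let row $a$ of $O'X_i$ be the indicator of cell $(a,j_a)$, and put $y_i=X_i\beta^\circ+Oz$. In a uniform draw, all labels $j_a$ and all entries $z_a$ are independent. Each $z_a$ is symmetric, with $\mathbb Ez_a^2=1$ and $\operatorname{Var}(z_a^2)=1/4$.

The generalized least squares estimate is $\beta^\circ$ for every $\xi$, and
$$L(\xi)=\text{constant}-\tfrac12\sum_k\nu_k(\xi_k+e^{-\xi_k}).$$
Thus $\hat\xi=0$, and Assumptions 1 and 2 hold. We have $\|\hat H_i\|=G$, $a_i\le C$, $\mathbb Egg^*=\mathbb EZ'WW^*Z\preceq CI$, and
$$s_{ik}=e^{-\xi_k}(\|\Pi_kOz\|^2-\nu_k)/(2\sqrt{\nu_k}).$$
Hence Assumptions 3 and 4 hold with $\tau=CG$. Also, $\mathbb E\hat\psi\hat\psi'=\operatorname{diag}(I,1/16,1/16)$, and $\mathbb E(v'\hat\psi)^4\le CG$ for unit vectors $v$. Since $G=o(r)$ in both cases, Assumption 5 holds. Finally, $\mathcal J=\operatorname{diag}(I,1/2,1/2)$, so $\Sigma_{d+2,d+2}=1/(4r\nu_2)$.

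(a) Let $r_{aj}$ be the number of draws in cell $(a,j)$, and let $S_{aj}$ be the sum of their values $z_a$. All cells are occupied with probability at least $1-de^{-r/G}=1-de^{-d}$. On this event, the weighted MLE fits the cell means, and its unconstrained covariance estimate satisfies
$$e^{\tilde\xi_2}-1=\frac1{r\nu_2}\sum_{\rm draws}\sum_{a\ge2}(z_a^2-1)-\frac1{r\nu_2}\sum_{a\ge2}\sum_j\frac{S_{aj}^2}{r_{aj}}.$$
Given the labels, the $G\nu_2$ terms of the last sum are independent, with mean one and variance at most two. That sum is therefore $G\nu_2+O_P(\sqrt{G\nu_2})$.

Multiply the display by $2\sqrt{r\nu_2}$. The first term converges in law to $\mathcal N(0,1)$. Since $r=G^2n$, the subtracted term is $2\sqrt{1-1/n}+o_P(1)$. The same calculation for $a=1$ gives $\tilde\xi_1=o_P(1)$, so the constraint $\tilde\xi\in\Xi$ is inactive. Linearizing the exponential proves (a).

(b) Since $(1-1/G)^G\ge1/4$, the expected number of empty cells is
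$$d(1-1/G)^r\ge d^{1-\log2}\to\infty.$$
The indicators of empty cells are independent for different $a$, and negatively correlated for the same $a$. By Chebyshev's inequality, an empty cell exists with probability tending to one.

Give $\beta^\circ$ the prior $\mathcal N(0,r^2B_r^2I)$. Given the labels, the coefficient of the first empty cell is independent of all observed responses. Any estimate lies within $B_r$ of it with probability at most $1/r$. The prior average of $\Pr(\|\beta^\sharp-\hat\beta\|\le B_r)$ thus tends to zero, and some $\beta^\circ$ gives a value no larger than this average. □

## Appendix E Proofs for section 4

**Proof of Proposition 1.** For $\max_j|\operatorname{Im}\xi_j|\le1/4$, the serial term of (2) equals
$$\int_{\mathbb R}\big[\cos\{\omega(t_{ia}-t_{ia'})\}\big]_{a,a'}\,f_\xi(\omega)\,d\omega,\qquad f_\xi(\omega)=\frac{e^{\xi_3+\xi_4}}{\pi(e^{2\xi_4}+\omega^2)}.$$
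The cosine matrix is positive semidefinite, and $|\arg f_\xi|\le1$. Uniformly in $\omega$ and $\xi\in\mathcal U$,
$$\operatorname{Re}f_\xi\ge cf_{\hat\xi},\qquad |f_\xi|+|\partial_jf_\xi|\le Cf_{\hat\xi}.$$
The coefficients of $J$ and $I$ obey the same inequalities. Integration and the Cauchy–Schwarz inequality give the operator bounds in Assumption 1. The Frobenius bound follows because $\partial_jV_i$ has rank at most $\nu_j$.

For (7), write $V_i(\xi)-V_i(\xi^\circ)=\lambda J+N$, where $\lambda=e^{\xi_1}-e^{\xi_1^\circ}$. Let $\varrho$ be the distance between the last three coordinates of $\xi$ and $\xi^\circ$. Since the gaps are bounded below, row sums give $\|N\|\le C\varrho$ and $V_i(\xi^\circ)\preceq C(I+J)$.

Take $\lfloor n_i/4\rfloor$ disjoint windows of four consecutive visits. Let the columns of $O$ consist of three orthonormal contrasts in each window. Then $JO=0$, so $\|O'NO\|_F\le C\|R_i^\circ-I\|_F$. Each diagonal block of $O'NO$ bounds, up to a constant, the change in the variogram $e^{\xi_2}+e^{\xi_3}\{1-\exp(-e^{\xi_4}t)\}$ at the three lags from the first visit of the window.

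The map from $(\xi_2,\xi_3,\xi_4)$ to these three values is injective and has a nonsingular Jacobian. Indeed, by Rolle's theorem, a nonzero combination of $1,e^{-\varphi t},e^{-\varphi't}$, or of $1,e^{-\varphi t},te^{-\varphi t}$, has at most two zeros. The parameters and the triples of distinct lags range over compact sets, so the inverse map is uniformly Lipschitz. Summing over windows gives $\|R_i^\circ-I\|_F^2\ge cn\varrho^2$.

Finally,
$$|\lambda|n_i^2-C\varrho n_i\le|\mathbf 1'(\lambda J+N)\mathbf 1|\le Cn_i^2\|R_i^\circ-I\|.$$
Hence $|\xi_1-\xi_1^\circ|\le C\|R_i^\circ-I\|_F$, and (7) follows. □

**Proof of Proposition 2.** Here probabilities and the expectation $\mathrm E$ refer to the data. Put $N=2nd\max_i\|Z_i^\circ\|^2$, so every fixed power of $N$ is $m^{o(1)}$. Consider an average of independent holomorphic tensor-valued functions whose squared Frobenius norms have expectation at most a fixed power of $N$. By its variance and Lemma 1,

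$$\text{the centered average and its first two derivatives are }O_P(m^{-1/3})\text{ uniformly on }\mathcal U'.\tag{E1}$$

The same argument applies on $\mathcal U'\times\mathcal U'$.

Apply (E1) to $g_i^\circ$ and $u_i^{\circ\prime}W_i^\circ u_i^\circ$, where $u_i^\circ\sim\mathcal N(0,I)$. Up to an additive constant, $L$ and its first two derivatives are within $O_P(m^{-1/3})$ of those of
$$L_0=\frac1{2m}\sum_i(\log\det W_i^\circ-\operatorname{tr}W_i^\circ).$$
The eigenvalues of $W_i^\circ$ lie in $[c,C]$ on $\Xi$, so (7) gives $L_0(\xi^\circ)-L_0(\xi)\ge c\|h^\circ\|^2$. Therefore $h^\circ(\hat\xi)$ and $(\Omega^\circ)^{1/2}(\hat\beta-\beta^\circ)$ are $O_P(m^{-1/3})$ in norm.

As in (A4), $\nabla_{h^\circ}L_0=\bar B^\circ h^\circ$ has bounded first and second derivatives near zero. Thus $L$ is strongly concave on a fixed ball in $h^\circ$ with probability tending to one. Outside that ball, $L(\hat\xi)-L(\xi)\ge c\|h^\circ\|^2-o_P(1)$. This proves Assumption 2. Assumption 1 transfers to $\hat\xi$ because $V_i(\hat\xi)$ and $V_i(\xi^\circ)$ are uniformly comparable. We take $\mathcal U'$ as its neighborhood.

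Moments of Gaussian linear and quadratic forms give $m^{-1}\sum_i\mathrm E|v^*\psi_i^\circ(\xi)|^4\le C$ for unit $v$. At $\xi^\circ$, the average covariance of $\psi_i^\circ$ is the Fisher information $\operatorname{diag}(I,-\nabla_{h^\circ}^2L_0)\succeq cI$. Apply (E1) to $\psi_i^\circ(\xi^\circ)^{\otimes4}$ and to $\psi_i^\circ(\xi)\psi_i^\circ(\xi_1)'$, and then take $\xi_1$ to be the complex conjugate of $\xi$. This gives the empirical fourth-moment and lower bounds at $\xi^\circ$, and a uniform upper bound on second moments.

Apart from the factor $\Omega^{-1/2}(\Omega^\circ)^{1/2}$ in the regression block, whose singular values lie in $[c,C]$, the vectors $\psi_i(\xi)$ and $\hat\psi_i$ differ from $\psi_i^\circ(\xi)$ and $\psi_i^\circ(\xi^\circ)$ by at most $O_P(m^{-1/3})N^{C}(1+\|u_i^\circ\|^2)$. The average fourth power of this bound is $o_P(1)$. With probability tending to one, for all real unit $v$,
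$$\sup_{\mathcal U'}\big\|\overline{\psi\psi^*}\big\|\le C,\qquad \overline{(v'\hat\psi)^2}\ge c,\qquad \overline{(v'\hat\psi)^4}\le C.$$
Lemma 1 gives $\mathrm E(a_i^\circ)^2\le C$, with the supremum taken over $\mathcal U'$. Moreover, $a_i\le Ca_i^\circ+o_P(1)$ uniformly in $i$, so $\bar a\le C$ with probability tending to one. Since $\|\hat H_i\|\le C\|Z_i^\circ\|^2$ and $m^{-1}\sum_i\|Z_i^\circ\|^2\ge1$, the bound on $\bar\ell$ follows.

If $\eta_i\ge c/m$, then $w_i\le C$. This gives Assumption 3 and the Lindeberg condition. The remaining lower bound follows from Jensen's and Hölder's inequalities:
$$\mathbb Ew^2(v'\hat\psi)^2\ge\Big(\overline{|v'\hat\psi|}\Big)^2\ge\Big(\overline{(v'\hat\psi)^2}\Big)^3\Big/\,\overline{(v'\hat\psi)^4}\ge c.\qquad\square$$

**Proof of Corollary 1.** Write $X_i=(\mathbf 1,G_i)$. The matrix $V_i(\xi^\circ)$ is uniformly comparable to $I+J$. By (E1), $\Omega^\circ\succeq c\operatorname{diag}(1,nI)$ with probability tending to one. For a unit vector $v$, write $(\Omega^\circ)^{-1/2}v=(v_1,v_2')'$. Then
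$$v_1^2+n\|v_2\|^2\le C,\qquad \|Z_i^\circ v\|^2\le C(v_1^2+\|G_iv_2\|^2).$$
Applying (E1) to $(G_i'G_i)^{\otimes2}$ gives the fourth-moment condition of Proposition 2. Its growth condition holds because $\max_i\|G_i\|^2=O_P\{nd\log(mnd)\}$.

The standard Gaussian bound $\mathrm E\|G_i\|^4\le C(n+d)^2$ and Chebyshev's inequality give $m^{-1}\sum_i\|Z_i^\circ\|^2\le C(1+d/n)$ with probability tending to one. Propositions 1 and 2, applied conditionally on the design, and Remark 2 complete the proof. □

## References

arXiv:2508.20803 (2025) Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data. Preprint

Chang W, Kuchibhotla AK, Rinaldo A (2023) Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795

Diggle PJ (1988) An approach to the analysis of repeated measurements. Biometrics 44:959–971

Han H, Fu L (2023) Optimal subsampling algorithm for the marginal model with large longitudinal data. arXiv:2311.08812

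Hanfelt JJ, Liang KY (1995) Approximate likelihood ratios for general estimating functions. Biometrika 82:461–477

Jain P, Kakade SM, Kidambi R, et al (2018) Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. Journal of Machine Learning Research 18(223):1–42

Kline P, Saggio R, Sølvsten M (2020) Leave-out estimation of variance components. Econometrica 88:1859–1898

Li B (1993) A deviance function for the quasi-likelihood method. Biometrika 80:741–753

Li C, Zhang J, Yuan X (2026) Optimal Poisson subsampling for quantile regression with large-scale longitudinal data. arXiv:2606.23363

Ma P, Mahoney MW, Yu B (2015) A statistical perspective on algorithmic leveraging. Journal of Machine Learning Research 16:861–911

Newey WK, Robins JM (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138

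Niu C, Garg S, Dereziński M, Liao Z (2026) Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955

Patterson HD, Thompson R (1971) Recovery of inter-block information when block sizes are unequal. Biometrika 58:545–554

Polyak BT, Juditsky AB (1992) Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization 30:838–855

Shan J, Wang L, Wang H (2026) Optimal response-free cluster subsampling for longitudinal data under measurement constraints. Statistica Sinica, https://doi.org/10.5705/ss.202026.0022

Tropp JA (2015) An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8:1–230

Wang H, Zhu R, Ma P (2018) Optimal subsampling for large sample logistic regression. Journal of the American Statistical Association 113:829–844

Wang Z, Wang H, Ravishanker N (2023) Subsampling in longitudinal models. Methodology and Computing in Applied Probability 25
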